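\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm, mathtools, cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\LEQ}{\preccurlyeq}
\newcommand{\GEQ}{\succcurlyeq}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\LARGE \bf Finite-sample bounds for multi-output system identification\\ with a localized log-determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard self-normalized bound for multi-output least squares pays for the entire log-determinant of the information matrix.
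We show that, under the same assumptions, this cost can be localized in time.
The past may be split into arbitrary intervals after the data are seen, and each interval pays only for its own log-determinant increment, weighted by the information it supplies.
In a closed-form version, the log-determinant is replaced by $\pi$ times an observable ``age'' of the information, together with an iterated logarithm.
The leading constants of both bounds are optimal.
If the information grows at different polynomial rates in unknown, possibly noise-dependent directions, the radius drops from order $\sqrt{\log t}$ to $\sqrt{2\log\log t}$.
We prove that no bound depending only on the current information matrix can achieve this.
\end{abstract}

\begin{IEEEkeywords}
System identification, closed-loop identification, self-normalized martingales, law of the iterated logarithm.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

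A controller that learns its model online needs error bounds that hold at all times, although feedback makes the regressors depend on earlier noise.
Self-Normalized Martingale (SNM) bounds provide such guarantees~\cite{delapena2004,abbasi2011,chowdhury2021}.
For multi-output regression with subgaussian noise, Simpson, Baumg\"artner, K\"ohler, and Diehl~\cite[Theorem~1]{simpson2026} proved that, with probability at least $1-\delta$ and for all $t$,
\begin{equation}\label{eq:old}
\norm{z+s_t}_{H_t^{-1}}^2\le \norm{z}_{\bar P^{-1}}^2+c_w^2\big(\log|\bar P^{-1}H_t|+2\log(1/\delta)\big).
\end{equation}
Here $s_t$ is the noise martingale, $H_t=\bar P+V_t$ is the regularized information matrix, and the offset $z$ accounts for the regularization bias.
When $V_t$ grows polynomially, the resulting radius is of order $\sqrt{\log t}$.

Extensions to other tail conditions and to Hilbert spaces retain the log-determinant~\cite{chugg2025,oliveira2026,janz2026}.
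It can be reduced when $V_t$ is well conditioned.
Whitehouse, Wu, and Ramdas~\cite{whitehouse2026} replace it by an iterated logarithm plus the dimension times the logarithm of the condition number.
The sharpest result of this kind known to us is due to Janz~\cite[Corollaries~4.4 and~4.5]{janz2026}, who treats bounded increments and obtains the asymptotic squared radius
\begin{equation}\label{eq:janz}
2\log\log\lambda_{\min}(V_t)+\log\big|V_t/\lambda_{\min}(V_t)\big|.
\end{equation}
Closed-loop data, however, are often ill conditioned.
In adaptive linear-quadratic control with decaying exploration, for instance, some eigenvalues grow like $t$ and others like $\sqrt t$~\cite{wang2021}.
Then \eqref{eq:janz} is again of order $\log t$.
Lower bounds for adaptive regressors~\cite{lai1982,lattimore2023,whitehouse2026,chen2026} show that such logarithmic terms cannot be removed in the worst case.
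They leave open whether the user can tell from the observed regressors that the worst case has not occurred.

\paragraph*{Contribution}
We show that this is possible, with no assumption beyond those of \eqref{eq:old}.
Theorem~\ref{thm:main} localizes the log-determinant over any partition of the past.
The trivial partition recovers \eqref{eq:old} to leading order, while other partitions can make the squared radius exponentially smaller.
Theorem~\ref{thm:age} is a closed-form version that can be evaluated recursively.
Both have optimal leading constants (Theorem~\ref{thm:sharp}).
For arbitrary positive polynomial growth rates we obtain the radius $\sqrt{2\log\log t}$ (Corollary~\ref{cor:rates}).
This is out of reach for \eqref{eq:old}, for \eqref{eq:janz}, and for every other bound that is a function of $t$ and $V_t$ (Corollary~\ref{cor:separation}).

\paragraph*{Outline}
Section~\ref{sec:setup} fixes the model and the observable quantities used in the bounds.
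Section~\ref{sec:main} contains the bounds, the resulting confidence sets, and the lower bounds.
Section~\ref{sec:discussion} compares them with earlier work, and Section~\ref{sec:conclusion} concludes.

\paragraph*{Notation}
For a square matrix, $|\cdot|$ is the determinant and $\rho(\cdot)$ is the spectral radius.
We write $\norm{x}_P^2\coloneqq x^\top Px$ and $(x)_+\coloneqq\max\{x,0\}$, and $\norm{\cdot}_{\mathrm{Fr}}$ is the Frobenius norm.
For a finite sequence of vectors $v=(v_k)$, we set $\norm{v}^2\coloneqq\sum_k\norm{v_k}^2$.
The symbols $o_\P$ and $O_\P$ refer to convergence and boundedness in probability.

\section{The setup}\label{sec:setup}

\subsection{The regression model and the assumptions}

We use the model of~\cite{simpson2026},
\[
y_{t+1}=M_t\theta^\star+w_t,\qquad t=0,1,2,\dots,
\]
with observed regressors $M_t\in\R^{m\times n}$ and a deterministic unknown $\theta^\star\in\R^n$.
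Given $W\succ0$, $P\GEQ0$, and $\mu\in\R^n$, the estimate $\hat\theta_t$ minimizes $\norm{\theta-\mu}_P^2+\sum_{k<t}\norm{y_{k+1}-M_k\theta}_W^2$.
For a deterministic matrix $\bar P\succ0$, define
\[
R_k\coloneqq M_k^\top WM_k,\qquad V_t\coloneqq\sum_{k<t}R_k,\qquad H_t\coloneqq\bar P+V_t,\qquad s_t\coloneqq\sum_{k<t}M_k^\top Ww_k .
\]
If $P+V_t\succ0$, the normal equations give
\begin{equation}\label{eq:error}
\hat\theta_t-\theta^\star=(P+V_t)^{-1}\big(P(\mu-\theta^\star)+s_t\big).
\end{equation}
The two assumptions are also those of~\cite{simpson2026}.
The second is needed only for the confidence sets.

\begin{assum}[Conditionally subgaussian noise]\label{assum:noise}
There are a filtration $(\cF_t)$ and a known $c_w>0$ such that $M_t$ is $\cF_t$-measurable, $w_t$ is $\cF_{t+1}$-measurable, and
$\E[e^{\nu^\top w_t}\mid\cF_t]\le e^{c_w^2\norm{\nu}_{W^{-1}}^2/2}$ for all $\nu\in\R^m$ and $t\ge0$.
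\end{assum}

\begin{assum}[Prior bound]\label{assum:prior}
We have $\norm{\theta^\star-\mu}_P\le c_\theta$ for a known $c_\theta\ge0$.
\end{assum}

\subsection{The information clock}

We measure time by the growth of the log-determinant:
\begin{equation}\label{eq:clock}
\ell_k\coloneqq\min\big\{\log|H_k^{-1}H_{k+1}|,\ 2\Tr(H_{k+1}^{-1}R_k)\big\},\qquad
L_t\coloneqq\sum_{k<t}\ell_k\le\log|\bar P^{-1}H_t|.
\end{equation}
The second entry of the minimum only matters for very large regressors.
The \emph{age} of sample $k$ at time $t>k$ is $a_{t,k}\coloneqq L_t-L_k$.
For an interval $\cI\subset\{0,\dots,t-1\}$ of consecutive integers, put
\[
V_\cI\coloneqq\sum_{k\in\cI}R_k,\qquad \ell_\cI\coloneqq\sum_{k\in\cI}\ell_k,\qquad
r_{t,\cI}\coloneqq\sqrt{\ell_\cI}+3\sqrt{\min\{\ell_\cI,4\}\log(4+a_{t,\min\cI})}.
\]
The quantities that will replace the square root of the log-determinant are
\begin{equation}\label{eq:Lambda}
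\Lambda_t(u)\coloneqq\min_{\Pi}\sum_{\cI\in\Pi}r_{t,\cI}\norm{u}_{V_\cI},\qquad
\bar\Lambda_t\coloneqq\max_{\norm{u}_{H_t}\le1}\Lambda_t(u),
\end{equation}
where $\Pi$ ranges over all partitions of $\{0,\dots,t-1\}$ into intervals.
We also use the root-mean-square age of the information in the worst direction, the effective dimension, and a weight function:
\begin{equation}\label{eq:age}
A_t\coloneqq\rho\Big(H_t^{-1}\sum_{k<t}a_{t,k}^2R_k\Big)^{1/2}\le L_t,\qquad
n_t\coloneqq\Tr(H_t^{-1}V_t)\le n,\qquad
\omega(x)\coloneqq(x+4)\log^2(x+4).
\end{equation}
Apart from the fixed matrices $\bar P$ and $W$, all these quantities depend only on the observed regressors.

\section{Main results}\label{sec:main}

\begin{thm}[Localized self-normalized martingale bound]\label{thm:main}
Let Assumption~\ref{assum:noise} hold, and fix $z\in\R^n$, $\bar P\succ0$, and $\delta\in(0,1)$.
Define
\[
\gamma_t(c,\delta)\coloneqq\sqrt{c^2+c_w^2n_t+c_w^2\Big(1+\sqrt{2\log(\omega(L_t)/\delta)}\Big)^2}.
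\]
With probability at least $1-\delta$, for all $t\ge0$ and all $u\in\R^n$,
\begin{equation}\label{eq:main}
u^\top(z+s_t)\le c_w\Lambda_t(u)+\gamma_t\big(\norm{z}_{\bar P^{-1}},\delta\big)\norm{u}_{H_t}.
\end{equation}
In particular, $\norm{z+s_t}_{H_t^{-1}}\le c_w\bar\Lambda_t+\gamma_t(\norm{z}_{\bar P^{-1}},\delta)$ for all $t\ge0$.
\end{thm}

To compare with \eqref{eq:old}, note that every partition satisfies
\begin{equation}\label{eq:CS}
\sum_{\cI\in\Pi}\sqrt{\ell_\cI}\,\norm{u}_{V_\cI}\le\sqrt{L_t}\,\norm{u}_{V_t}
\end{equation}
by the Cauchy--Schwarz inequality.
Thus, up to lower-order terms, the full log-determinant is paid only if the information in some direction accumulates linearly on the clock $L_t$.
Under polynomial growth in $t$, it accumulates exponentially on this clock.
The next theorem turns this observation into a closed formula.

\begin{thm}[Closed-form bound]\label{thm:age}
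In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$, for all $t\ge0$,
\begin{equation}\label{eq:agebound}
\norm{z+s_t}_{H_t^{-1}}\le c_w\sqrt{\pi(A_t+2)}+\sqrt{\norm{z}_{\bar P^{-1}}^2+c_w^2\Big(n+2\log\frac{\omega(L_t)\,\omega(A_t)}{\delta}\Big)}.
\end{equation}
\end{thm}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:age}}

After replacing $M_k$, $w_k$, $z$ by $W^{1/2}M_k$, $W^{1/2}w_k/c_w$, $z/c_w$, we may assume $W=I_m$ and $c_w=1$.
It suffices to treat $t\le T$ for an arbitrary finite $T$.
We call a sequence $v=(v_k)_{k<T}$ \emph{standard} under a probability measure $\Q$ if each $v_k$ is $\cF_{k+1}$-measurable and
\[
\E_\Q[e^{\nu^\top v_k}\mid\cF_k]\le e^{\norm{\nu}^2/2}\qquad\text{for all }\nu\in\R^m.
\]
This implies $\E_\Q[v_k\mid\cF_k]=0$ and $\E_\Q[v_kv_k^\top\mid\cF_k]\LEQ I_m$.

The proof uses two lemmas.
The first rewrites the martingale with a substitute noise $\zeta_k$ that depends on the future but has size only $\sqrt{\ell_k}$.
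The second converts second-moment estimates into probability bounds.

\begin{lem}[Summation by parts]\label{lem:parts}
Let $C_k\coloneqq(I_m+M_kH_k^{-1}M_k^\top)^{-1/2}$ and $B_k\coloneqq H_k^{-1}M_k^\top C_k$.
For any sequence $v=(v_k)_{k<T}$ in $\R^m$, define
\[
\vartheta_k\coloneqq\sum_{j=k}^{T-1}B_jv_j,\qquad \zeta_k\coloneqq(I_m-C_k)v_k+M_k\vartheta_{k+1},
\]
with $\vartheta_T=0$. Then, pathwise,
\begin{equation}\label{eq:parts}
\sum_{k<T}M_k^\top v_k=H_0\vartheta_0+\sum_{k<T}M_k^\top\zeta_k,\qquad
\norm{\zeta}\le2\norm{v},\qquad \norm{\zeta_k}\le\sqrt{\ell_k}\,\norm{v}.
\end{equation}
If $v$ is standard under some $\Q$, then also
\begin{equation}\label{eq:moments}
\E_\Q\big[\norm{\zeta_k}^2\mid\cF_k\big]\le\ell_k,\qquad
\E_\Q\norm{z+H_0\vartheta_0}_{H_0^{-1}}^2\le\norm{z}_{H_0^{-1}}^2+\E_\Q n_T.
\end{equation}
\end{lem}

\begin{proof}
Substitute $\vartheta_k=\vartheta_{k+1}+B_kv_k$ and $v_k-\zeta_k=C_kv_k-M_k\vartheta_{k+1}$.
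Since $H_kB_k=M_k^\top C_k$ and $B_k^\top H_kB_k=I_m-C_k^2$, we obtain
\begin{align*}
H_k\vartheta_k+M_k^\top\zeta_k&=H_{k+1}\vartheta_{k+1}+M_k^\top v_k,\\
\norm{\vartheta_k}_{H_k}^2+\norm{v_k-\zeta_k}^2&=\norm{\vartheta_{k+1}}_{H_{k+1}}^2+\norm{v_k}^2 .
\end{align*}
Summing the first line gives the identity in \eqref{eq:parts}.
Summing the second gives $\norm{v-\zeta}\le\norm v$, and hence $\norm\zeta\le2\norm v$.

The Woodbury formula gives $B_kB_k^\top=H_k^{-1}-H_{k+1}^{-1}$ and $M_kH_{k+1}^{-1}M_k^\top=I_m-C_k^2$.
Write $\zeta_k=\sum_{j\ge k}G_{kj}v_j$, with $G_{kk}=I_m-C_k$ and $G_{kj}=M_kB_j$ for $j>k$.
By telescoping,
\[
\sum_{j\ge k}\norm{G_{kj}}_{\mathrm{Fr}}^2\le\Tr\big((I_m-C_k)^2+I_m-C_k^2\big)=2\Tr(I_m-C_k)\le\ell_k .
\]
The last step applies $2(1-c)\le\min\{-2\log c,\,2(1-c^2)\}$ to the eigenvalues $c\in(0,1]$ of $C_k$.
The third claim in \eqref{eq:parts} follows by the Cauchy--Schwarz inequality.

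Now let $v$ be standard under $\Q$.
The matrices $G_{kj}$ and $B_j$ are bounded and $\cF_j$-measurable, so $\zeta_k$ and $\vartheta_0$ are sums of square-integrable martingale differences.
Orthogonality gives the first bound in \eqref{eq:moments}.
It also gives the second, because $\E_\Q\vartheta_0=0$ and $\sum_{j<T}\Tr(H_0B_jB_j^\top)=\Tr(I_n-H_0H_T^{-1})=n_T$.
\end{proof}

\begin{lem}[Conditioning on an event]\label{lem:cond}
Let $w$ be standard under a probability measure $\P$, let $\cE$ be an event with $p\coloneqq\P[\cE]>0$, and let $\Q\coloneqq\P[\,\cdot\mid\cE]$.
There is a sequence $v$, standard under $\Q$, such that $\E_\Q\norm{w-v}^2\le2\log(1/p)$.
\end{lem}

For Gaussian noise, this is a sequential form of Talagrand's transport inequality~\cite{talagrand1996}.
The appendix proves the version stated here.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:age}]
\emph{Step 1: conditioning on a failure.}
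Fix integers $J,K\ge1$, where $K$ is used only for Theorem~\ref{thm:age}.
Let $\cE$ be the event that the inequality to be proved fails at some $t\le T$ with $\lfloor L_t\rfloor=J-1$ and, for Theorem~\ref{thm:age}, with $\lfloor A_t\rfloor=K-1$.
Put
\[
\delta'\coloneqq\frac{\delta}{\omega(J-1)}\quad\text{for Theorem~\ref{thm:main}},\qquad
\delta'\coloneqq\frac{\delta}{\omega(J-1)\,\omega(K-1)}\quad\text{for Theorem~\ref{thm:age}}.
\]
Since $\sum_{i\ge0}1/\omega(i)\le1/\log3<1$, it suffices to show that $p\coloneqq\P[\cE]\le\delta'$.
Assume $p>0$.

Set all regressors to zero from the first such $t$ onward.
This is a stopping time, so $M_k$ remains $\cF_k$-measurable.
Zero regressors change neither side of \eqref{eq:main} or \eqref{eq:agebound}.
Hence, on $\cE$, the failure and the conditions on $L_t$ and $A_t$ hold at $t=T$.

Take $\Q$ and $v$ from Lemma~\ref{lem:cond}, and apply Lemma~\ref{lem:parts} to $v$.
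With $X\coloneqq\norm{z+H_0\vartheta_0}_{H_0^{-1}}$ and $\Delta\coloneqq\norm{w-v}$, we obtain, for all $u$,
\begin{gather}
u^\top(z+s_T)\le\norm{u}_{H_0}X+\norm{u}_{V_T}\Delta+\sum_{k<T}(M_ku)^\top\zeta_k,\label{eq:decomp}\\
\E_\Q X^2\le\norm{z}_{\bar P^{-1}}^2+\E_\Q n_T,\qquad \E_\Q\Delta^2\le2\log(1/p).\label{eq:XD}
\end{gather}

We spread the substitute noise over the reversed clock.
The intervals $\cJ_k\coloneqq(J-L_{k+1},J-L_k]$ are disjoint, have length $\ell_k$, and have $\cF_k$-measurable endpoints.
On $\cE$ we have $\cJ_k\subset(0,a_{T,k}+1]$.
Define $\xi(x)\coloneqq\norm{\zeta_k}/\sqrt{\ell_k}$ for $x\in\cJ_k$, and $\xi(x)\coloneqq0$ outside these intervals.
By \eqref{eq:parts} and \eqref{eq:moments},
\begin{equation}\label{eq:xi}
\int_{\cJ_k}\xi(x)^2\,\mathrm dx=\norm{\zeta_k}^2,\qquad
\E_\Q\,\xi(x)^2\le\sum_{k<T}\Q[x\in\cJ_k]\le1\quad\text{for every }x .
\end{equation}

\emph{Step 2: proof of Theorem~\ref{thm:age}.}
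Let $\phi(x)\coloneqq1+x^2/(K+1)^2$ and $Z^2\coloneqq\int_0^\infty\xi(x)^2/\phi(x)\,\mathrm dx$.
By \eqref{eq:xi}, $\E_\Q Z^2\le\pi(K+1)/2$.
On $\cE$, Minkowski's inequality and $A_T<K$ give
\[
\sum_{k<T}\phi(a_{T,k}+1)\norm{M_ku}^2\le\Big(1+\frac{(A_T+1)^2}{(K+1)^2}\Big)\norm{u}_{H_T}^2\le2\norm{u}_{H_T}^2 .
\]
Moreover, $\sum_k\norm{\zeta_k}^2/\phi(a_{T,k}+1)\le Z^2$ on $\cE$.
The sum in \eqref{eq:decomp} is therefore at most $\sqrt2\,Z\norm{u}_{H_T}$, and so
$\norm{z+s_T}_{H_T^{-1}}\le\sqrt2\,Z+\sqrt{X^2+\Delta^2}$.
On $\cE$, \eqref{eq:agebound} fails and $A_T+2\ge K+1$.
Taking expectations under $\Q$ and using \eqref{eq:XD} with Jensen's inequality yields
\[
\sqrt{\pi(K+1)}+\sqrt{\norm{z}_{\bar P^{-1}}^2+n+2\log(1/\delta')}
\le\sqrt{\pi(K+1)}+\sqrt{\norm{z}_{\bar P^{-1}}^2+n+2\log(1/p)} .
\]
Hence $p\le\delta'$.

\emph{Step 3: tails of the substitute noise.}
Let $N(\cdot)$ be a seminorm on sequences that depends measurably on the regressors.
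Suppose that, for constants $b,\sigma>0$, we have $N(\cdot)\le\sigma\norm{\cdot}$, and that $\E_{\Q'}N(v')^2\le b^2$ whenever $v'$ is standard under some $\Q'$.
Then
\begin{equation}\label{eq:tail}
\Q[N(v)>b+\sigma\tau]\le e^{-\tau^2/2}\qquad\text{for all }\tau>0 .
\end{equation}
Indeed, if this event has probability $p'>0$, apply Lemma~\ref{lem:cond} to it, with $(\Q,v)$ in place of $(\P,w)$.
The resulting $\Q'$ and $v'$ satisfy
$b+\sigma\tau\le\E_{\Q'}[N(v')+\sigma\norm{v-v'}]\le b+\sigma\sqrt{2\log(1/p')}$.
Integrating \eqref{eq:tail} gives
\begin{equation}\label{eq:excess}
\E_\Q\big(N(v)-b-\sigma\tau\big)_+^2\le\sigma^2\int_0^\infty2s\,e^{-(\tau+s)^2/2}\,\mathrm ds\le\frac{2\sigma^2}{\tau^2}e^{-\tau^2/2}.
\end{equation}

The derivation of \eqref{eq:xi} is valid for every standard sequence.
Together with \eqref{eq:parts}, this shows that \eqref{eq:excess} applies to $\xi(x)$ with $(b,\sigma)=(1,1)$.
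For integers $0\le i<j$, it also applies to $N_{ij}\coloneqq(\int_i^j\xi(x)^2\,\mathrm dx)^{1/2}$ with $(b,\sigma)=(\sqrt{j-i},2)$.
Set $\tau_j\coloneqq\sqrt{6\log(j+1)}$ and
\begin{equation}\label{eq:Y}
Y^2\coloneqq\int_0^\infty\big(\xi(x)-1-\tau_{\lceil x\rceil}\big)_+^2\,\mathrm dx+\sum_{0\le i<j}\big(N_{ij}-\sqrt{j-i}-2\tau_j\big)_+^2 .
\end{equation}
Then
\begin{equation}\label{eq:EY}
\E_\Q Y^2\le\sum_{j\ge1}\frac{1+4j}{3(j+1)^3\log(j+1)}\le\frac{5}{24\log2}+\frac{4}{3\log3}\sum_{i\ge3}\frac1{i^2}<1 .
\end{equation}

\emph{Step 4: proof of Theorem~\ref{thm:main}.}
Work on $\cE$, and let $\Pi$ be any partition of $\{0,\dots,T-1\}$ into intervals.
For $\cI\in\Pi$, the union of the $\cJ_k$ with $k\in\cI$ is an interval $(x,x']$ of length $\ell_\cI$, where $0<x\le x'\le a_{T,\min\cI}+1$.
Put $i=\lfloor x\rfloor$ and $j=\lceil x'\rceil$.
Then $j+1\le a_{T,\min\cI}+3$, so $\tau_j+\frac14\le3\sqrt{\log(4+a_{T,\min\cI})}$.
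Write $\zeta_\cI\coloneqq(\zeta_k)_{k\in\cI}$.

If $\ell_\cI\le4$, let $Y_\cI^2$ be the part of the integral in \eqref{eq:Y} over $(x,x']$.
Since $\tau_j$ increases with $j$, Minkowski's inequality gives
\[
\norm{\zeta_\cI}\le(1+\tau_j)\sqrt{\ell_\cI}+Y_\cI\le r_{T,\cI}+Y_\cI .
\]
If $\ell_\cI>4$, let $Y_\cI^2$ be the term $(i,j)$ of the sum in \eqref{eq:Y}.
Since $\sqrt{j-i}\le\sqrt{\ell_\cI+2}\le\sqrt{\ell_\cI}+\frac12$,
\[
\norm{\zeta_\cI}\le N_{ij}\le\sqrt{\ell_\cI}+2\big(\tau_j+\tfrac14\big)+Y_\cI\le r_{T,\cI}+Y_\cI .
\]
The intervals $(x,x']$ are disjoint, and those longer than $4$ have distinct values of $j$.
Therefore $\sum_{\cI\in\Pi}Y_\cI^2\le Y^2$, and
\[
\sum_{k<T}(M_ku)^\top\zeta_k\le\sum_{\cI\in\Pi}\norm{u}_{V_\cI}\norm{\zeta_\cI}\le\sum_{\cI\in\Pi}r_{T,\cI}\norm{u}_{V_\cI}+\norm{u}_{V_T}Y .
\]
The variable $Y$ depends on neither $\Pi$ nor $u$.
Minimizing over $\Pi$ and inserting the result in \eqref{eq:decomp} gives, for all $u$,
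\[
u^\top(z+s_T)\le\Lambda_T(u)+\norm{u}_{H_T}\sqrt{X^2+(Y+\Delta)^2}.
\]
As \eqref{eq:main} fails for some $u$, we have, on $\cE$,
\[
X^2+(Y+\Delta)^2>\norm{z}_{\bar P^{-1}}^2+n_T+\big(1+\sqrt{2\log(1/\delta')}\big)^2 .
\]
By \eqref{eq:XD}, \eqref{eq:EY}, and Minkowski's inequality, the $\Q$-expectation of the left-hand side is at most
$\norm{z}_{\bar P^{-1}}^2+\E_\Q n_T+(1+\sqrt{2\log(1/p)})^2$.
Hence $p\le\delta'$.
\end{proof}

\subsection{Consequences for confidence sets}

We pass to confidence sets as in~\cite[Theorem~2]{simpson2026}.
The auxiliary matrix $\bar V$ below allows for ordinary least squares, where $P=0$ and $c_\theta=0$.

\begin{cor}[Confidence set for $P\GEQ0$]\label{cor:conf}
Let Assumptions~\ref{assum:noise} and~\ref{assum:prior} hold.
Fix $\delta,\varepsilon\in(0,1)$ and a deterministic $\bar V\GEQ0$ with $\bar P\coloneqq P+\bar V\succ0$.
With probability at least $1-\delta$, for all $t$ with $P+V_t\succ0$,
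\[
\frac{\norm{\hat\theta_t-\theta^\star}_{P+V_t}}{\sqrt{1+\rho((P+V_t)^{-1}\bar V)}}\le
\min\bigg\{c_w\bar\Lambda_t+\gamma_t(c_\theta,\varepsilon\delta),\ 
\sqrt{c_\theta^2+c_w^2\log|\bar P^{-1}H_t|+2c_w^2\log\tfrac{1}{(1-\varepsilon)\delta}}\bigg\}.
\]
On the same event, every $\varphi\in\R^n$ satisfies, with $u=(P+V_t)^{-1}\varphi$,
\begin{equation}\label{eq:output}
|\varphi^\top(\hat\theta_t-\theta^\star)|\le c_w\Lambda_t(u)+\gamma_t(c_\theta,\varepsilon\delta)\norm{u}_{H_t}.
\end{equation}
\end{cor}

\begin{proof}
Take $z=P(\mu-\theta^\star)$.
Since $P\bar P^{-1}P\LEQ P$, we have $\norm{z}_{\bar P^{-1}}\le c_\theta$.
Apply Theorem~\ref{thm:main} at level $\varepsilon\delta$ and \eqref{eq:old} at level $(1-\varepsilon)\delta$.
Then use \eqref{eq:error} together with $H_t\LEQ\big(1+\rho((P+V_t)^{-1}\bar V)\big)(P+V_t)$.
\end{proof}

Theorem~\ref{thm:age} can be used in the same way.
The second entry of the minimum is the radius of~\cite{simpson2026}, with its square increased by $2c_w^2\log\frac1{1-\varepsilon}$.
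This loss can be made arbitrarily small, whereas the gain from the new bounds is unbounded, as we show next.

\begin{cor}[Mixed polynomial rates]\label{cor:rates}
Suppose that a realization of the regressors satisfies
\begin{equation}\label{eq:rates}
c^{-1}UD_kU^\top\LEQ H_k\LEQ c\,UD_kU^\top,\qquad D_k\coloneqq\operatorname{diag}\big((k+1)^{\alpha_1},\dots,(k+1)^{\alpha_n}\big),
\end{equation}
for all $k\ge0$.
The constant $c\ge1$, the invertible matrix $U$, and the exponents $\alpha_i>0$ may depend on the whole realization.
Put $\alpha\coloneqq\min_i\alpha_i$ and $\bar a\coloneqq\sum_i\alpha_i/\alpha$.
Then $A_t\le\bar a\,(2+\alpha+4\log c)$ for all $t$, so the radius in \eqref{eq:agebound} is at most $(1+o(1))\,c_w\sqrt{2\log\log t}$.
Under Assumption~\ref{assum:noise}, almost every realization of this kind satisfies
\[
\limsup_{t\to\infty}\frac{\norm{s_t}_{H_t^{-1}}}{\sqrt{2\log\log t}}\le c_w .
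\]
\end{cor}

\begin{proof}
For $k<t$, we have $a_{t,k}\le\log|H_k^{-1}H_t|\le2n\log c+\alpha\bar a\log\frac{t+1}{k+1}$.
In particular, $L_t=O(\log t)$.
Since $\bar a\ge n$,
\[
H_{k+1}\LEQ c^2\Big(\frac{k+2}{t+1}\Big)^{\alpha}H_t\LEQ\kappa\,e^{-a_{t,k}/\bar a}H_t,\qquad\kappa\coloneqq2^\alpha c^4 .
\]
Applying this to the last index $k$ with $a_{t,k}>x$ gives $\sum_{k:\,a_{t,k}>x}R_k\LEQ\min\{1,\kappa e^{-x/\bar a}\}H_t$.
Hence
\[
A_t^2\le\int_0^\infty2x\min\{1,\kappa e^{-x/\bar a}\}\,\mathrm dx\le\bar a^2(2+\log\kappa)^2 .
\]
The remaining claims follow from Theorem~\ref{thm:age}, letting $\delta\to0$ for the last one.
\end{proof}

The constant in this corollary is optimal, by the classical law of the iterated logarithm for $n=m=1$, $M_k=1$, and Gaussian noise.

\subsection{Lower bounds}

In this subsection, $n=2$, $m=1$, $W=c_w=1$, $\bar P=I_2$, and $z=0$.
The next theorem shows that the left-hand side of \eqref{eq:CS} is attained for any prescribed proportions of log-determinant and information increments.

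\begin{thm}[Sharpness]\label{thm:sharp}
Fix $\delta\in(0,1)$ and positive numbers $b_1,\dots,b_q$ and $h_1,\dots,h_q$.
For every sufficiently large real $N$, there are a horizon $T=O(N^2)$, a partition of $\{0,\dots,T-1\}$ into consecutive intervals $\cI_1,\dots,\cI_q$, a process satisfying Assumption~\ref{assum:noise}, and a random vector $u$ such that, in probability as $N\to\infty$,
\begin{equation}\label{eq:sharp1}
\frac{\ell_{\cI_i}}{N}\to b_i,\qquad\norm{u}\to1,\qquad\norm{u}_{V_{\cI_i}}^2\to h_i,\qquad\frac{u^\top s_T}{\sqrt N}\to\sum_i\sqrt{b_ih_i}.
\end{equation}
Moreover, $\log|H_T|=L_T=\sum_i\lfloor b_iN^2\rfloor/N$, and both $\norm{s_T}_{H_T^{-1}}$ and its bound $\bar\Lambda_T+\gamma_T(0,\delta)$ equal
\begin{equation}\label{eq:sharp2}
(\varrho+o_\P(1))\sqrt N,\qquad\varrho\coloneqq\frac{\sum_i\sqrt{b_ih_i}}{\sqrt{1+\sum_ih_i}} .
\end{equation}
Finally, Theorem~\ref{thm:age} is false if $\pi$ is replaced by any smaller constant.
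\end{thm}

The proof is in the appendix.
The ratio of \eqref{eq:sharp2} to the radius in \eqref{eq:old} tends to $\varrho/(\sum_ib_i)^{1/2}$, which can be any number in $(0,1)$.
Theorem~\ref{thm:main} is thus asymptotically exact on processes for which \eqref{eq:old} is loose by any given factor.
The same construction shows that the history of the regressors is needed for Corollary~\ref{cor:rates}.

\begin{cor}[Bounds that use only the current matrix]\label{cor:separation}
Let $\beta_t(\cdot)$ be measurable functions such that $\P[\norm{s_t}_{H_t^{-1}}\le\beta_t(H_t)]\ge1-\delta$ for every $t$ and every process satisfying Assumption~\ref{assum:noise}.
If $U$ is a uniformly distributed rotation of $\R^2$, then
\[
\liminf_{t\to\infty}\P\Big[\beta_t\big(U\operatorname{diag}(t,\sqrt t)\,U^\top\big)^2\ge\tfrac1{40}\log t\Big]\ge1-\delta .
\]
\end{cor}

\begin{proof}
Let $t$ be large, $\sigma=\sqrt t/3$, and $N=\frac12\log t$.
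Use two steps with zero noise to reach the matrix $\sigma I_2$.
Then run the process of Theorem~\ref{thm:sharp} for $q=b_1=h_1=1$, with its regressors multiplied by $\sqrt\sigma$.
The resulting martingale value $s$ and matrix $H$ satisfy
\[
\norm{s}_{H^{-1}}^2=\big(\tfrac14+o_\P(1)\big)\log t,\qquad|H|=(1-o(1))\,\sigma^2\sqrt t,\qquad\sigma\le\lambda_{\min}(H)\le(2+o_\P(1))\,\sigma .
\]
The last bound is the Rayleigh quotient at the vector $u$ of \eqref{eq:sharp1}.
With probability tending to one, the eigenvalues of $H$ therefore lie in $[t/9,t]$ and $[\sqrt t/3,\sqrt t]$.
In that case, use two more steps with zero noise, along the eigenvectors, to raise them to $t$ and $\sqrt t$.
Only $O(\log^2t)$ steps have been used, and we fill the rest with zero regressors.
On this event $H_t\LEQ9H$, so $\norm{s_t}_{H_t^{-1}}^2\ge(\frac1{36}-o_\P(1))\log t$.
Finally, apply one independent uniform rotation to all regressors.
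This leaves $\norm{s_t}_{H_t^{-1}}$ unchanged and makes the orientation of $H_t$ uniform.
The claim now follows from the assumed coverage of $\beta_t$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Behavior of the bounds}

The trivial partition gives $\bar\Lambda_t\le\sqrt{L_t}+6\sqrt{\log(4+L_t)}$.
For fixed $n$, $z$, and $\delta$, the radius of Theorem~\ref{thm:main} is therefore at most $1+o(1)$ times that of \eqref{eq:old} whenever the log-determinant diverges.

The finest partition is useful when the regressors take few distinct values, even if $A_t$ is large.
Suppose that $R_0,\dots,R_{t-1}$ take $q$ values, which may have been selected adaptively from a continuum.
At the $i$th occurrence of a value we have $H_{k+1}\GEQ iR_k$, so $\ell_k\le2m/i$.
Using $\sum_{i\le j}i^{-1/2}\le2\sqrt j$ and the Cauchy--Schwarz inequality over the $q$ values, we find
\[
\bar\Lambda_t\le\sqrt{8mq}\,\big(1+3\sqrt{\log(4+L_t)}\big).
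\]

The new radii are not smaller than \eqref{eq:old} at every time for the same $\delta$.
This should not be expected: for a broad class of continuous martingales, the boundary \eqref{eq:old} with $z=0$ is reached with probability exactly $\delta$~\cite[Corollary~4.3]{delapena2004}.
Our lower-order constants are also not optimized, and \eqref{eq:old} is numerically better when the log-determinant is moderate.
This is why Corollary~\ref{cor:conf} keeps both bounds.

\subsection{Relation to existing results}

The bounds in~\cite{simpson2026,abbasi2011,chowdhury2021,whitehouse2026,janz2026} depend on the regressors only through the current matrix.
By Corollaries~\ref{cor:rates} and~\ref{cor:separation}, no bound of this type that is valid under Assumption~\ref{assum:noise} can match Theorem~\ref{thm:age}, whatever mixing distribution or union over regularizers it uses.
Conversely, Theorem~\ref{thm:main} recovers \eqref{eq:janz} up to a constant factor and an additive $O(n+\log(1/\delta))$, by selecting the regularization scale from the data as in~\cite{janz2026}.
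To do so, apply it with $\bar P=2^iI_n$ at level $\delta/((i+1)(i+2))$ for all $i\ge0$, choose $2^i\le\lambda_{\min}(V_t)<2^{i+1}$, and take the trivial partition.

Determinant-free results are known under additional hypotheses, for example for independent summands with deterministic matrix normalization~\cite{koval2002}, or for regressors whose conditional laws have bounded densities~\cite{chen2026}.
Our bounds assume nothing about how the regressors are generated.

Several ingredients of the proofs are classical.
Lemma~\ref{lem:parts} is a variant of the summation by parts behind the matrix Kronecker lemma~\cite{anderson1976}.
Its energy identity is an isometric dilation of the normalized recursion.
Mayo~\cite{mayo2026} uses such a dilation to obtain a bound in terms of the variance trace accumulated over the whole past.
Conditioning on the failure event is Marton's argument~\cite{marton1986}, and the union bound over $J$ is the usual stitching over epochs~\cite{howard2021}.
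The weight $\phi$ and the constant $\pi$ come from Hardy's proof of Carlson's inequality~\cite{hardy1936}.
The process in Theorem~\ref{thm:sharp} is in the spirit of the adaptive counterexamples in~\cite{lai1982,lattimore2023,chen2026}.

\subsection{Evaluating the bounds}

The age $A_t$ can be computed online from the three running sums $\sum_{k<t}L_k^iR_k$, $i=0,1,2$.
For a given direction, as in \eqref{eq:output}, $\Lambda_t(u)$ is a shortest-path problem with $O(t^2)$ edges.
Any partition and any weights $\lambda_\cI>0$, chosen after seeing the data, give the upper bound
$\bar\Lambda_t^2\le\big(\sum_\cI\lambda_\cI r_{t,\cI}^2\big)\,\rho\big(H_t^{-1}\sum_\cI V_\cI/\lambda_\cI\big)$.

As an illustration, let $n=m=2$, $c_w=1$, $z=0$, and $\delta=0.05$, and suppose that $H_k=\operatorname{diag}(e^{0.01k},e^{0.02k})$ is observed.
Exponential growth of this kind arises when measurements are reweighted by forgetting factors.
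Here $L_t=0.03\,t$, and a geometric sum gives $A_t\le0.03\sqrt2/(1-e^{-0.01})<4.27$.
The radius \eqref{eq:agebound} is smaller than that of \eqref{eq:old} once $L_t\ge100$.
At $t=10^5$ it is below $10.8$, while \eqref{eq:old} gives $54.8$ and the square root of \eqref{eq:janz} exceeds $31$.

\section{Conclusion}\label{sec:conclusion}

The log-determinant in the multi-output SNM bound can be localized in time without further assumptions and with optimal leading constants.
The resulting confidence sets adapt to the observed history of the regressors.
They attain the exact iterated-logarithm rate on ill-conditioned data for which bounds based on the current information matrix remain logarithmic.
Reducing the lower-order constants, so that the gain appears in shorter experiments, remains open.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
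We use the optimality condition for mixture likelihoods~\cite{lindsay1983}, and then pass from a gradient bound to quadratic growth, in the spirit of~\cite{otto2000}.
For a compactly supported probability measure $\lambda$ on $\R^m$, let
\[
f_\lambda(x)\coloneqq\int e^{\nu^\top x-\norm{\nu}^2/2}\,\lambda(\mathrm d\nu)=e^{\norm{x}^2/2}\int e^{-\norm{x-\nu}^2/2}\,\lambda(\mathrm d\nu).
\]
The function $\log f_\lambda$ is smooth and convex.

\emph{Step 1: a finite-dimensional inequality.}
Fix positive weights $q_1,\dots,q_d$ with sum one.
Equip $(\R^m)^d$ with the inner product $\sum_iq_ix_i^\top x_i'$ and the associated norm $\norm{\cdot}_q$.
Distances and subgradients below refer to this inner product.
Define
\[
F_q(x)\coloneqq\sup_\lambda\sum_iq_i\log f_\lambda(x_i),\qquad
\cS_q\coloneqq\Big\{x:\ \sum_iq_ie^{\nu^\top x_i}\le e^{\norm{\nu}^2/2}\text{ for all }\nu\in\R^m\Big\}.
\]
The function $F_q$ is convex, with $0\le F_q(x)\le\norm{x}_q^2/2$.
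The set $\cS_q$ is closed and convex and contains $0$.
We claim that
\begin{equation}\label{eq:growth}
\dist(x,\cS_q)^2\le2F_q(x).
\end{equation}

Projecting $\nu$ onto the convex hull of the $x_i$ increases none of the distances $\norm{x_i-\nu}$.
By weak compactness, the supremum defining $F_q(x)$ is thus attained at some $\lambda$.
Moving a small mass from $\lambda$ to an arbitrary point $\nu'$ cannot increase the objective, so
\[
\sum_iq_i\,\frac{e^{\nu'^\top x_i-\norm{\nu'}^2/2}}{f_\lambda(x_i)}\le1 .
\]
Set $\nu'=\nu+a$ for a fixed $a\in\R^m$, and integrate with respect to $\lambda(\mathrm d\nu)$.
This gives
\[
\sum_iq_i\,e^{a^\top x_i}\,\frac{f_\lambda(x_i-a)}{f_\lambda(x_i)}\le e^{\norm{a}^2/2}.
\]
Let $g_i\coloneqq\nabla\log f_\lambda(x_i)$.
By convexity, the ratio above is at least $e^{-a^\top g_i}$, so $x-g\in\cS_q$.
Also, $g$ is a subgradient of $F_q$ at $x$.
Hence $x-\nabla F_q(x)\in\cS_q$ wherever $F_q$ is differentiable.
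For a finite convex function, the subdifferential at $x$ is the closed convex hull of the limits of gradients at points tending to $x$~\cite[Theorem~25.6]{rockafellar1970}.
As $\cS_q$ is closed and convex, it follows that $x-\partial F_q(x)\subset\cS_q$.
In particular,
\begin{equation}\label{eq:slope}
\dist(x,\cS_q)\le\norm{g}_q\qquad\text{for all }x\text{ and all }g\in\partial F_q(x).
\end{equation}

Now fix $x^0$ and $0<r<\dist(x^0,\cS_q)$, and put $\psi(s)\coloneqq rs-s^2/2$.
Let $x$ minimize $F_q(x)+\psi(\norm{x-x^0}_q)$ over the closed ball of radius $r$ around $x^0$, and let $s=\norm{x-x^0}_q$.
Suppose that $s<r$.
By concavity of $\psi$, the point $x$ is then a local minimizer of the convex function $x'\mapsto F_q(x')+(r-s)\norm{x'-x}_q$.
So $\partial F_q(x)$ contains a vector of norm at most $r-s$, and \eqref{eq:slope} gives $\dist(x^0,\cS_q)\le r$, a contradiction.
Thus $s=r$ and $F_q(x^0)\ge F_q(x)+\psi(r)\ge r^2/2$.
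This proves \eqref{eq:growth}.

\emph{Step 2: the entropy budget.}
Let $p_k\coloneqq\P[\cE\mid\cF_k]$.
Under $\Q$, the variable $p_k$ is positive almost surely and $\log p_k$ is integrable.
Put $\kappa_k\coloneqq\E_\Q[\log(p_{k+1}/p_k)\mid\cF_k]$.
Since $p_T\le1$,
\begin{equation}\label{eq:budget}
\sum_{k<T}\E_\Q\kappa_k\le\log\E_\Q[1/p_0]\le\log(1/p).
\end{equation}
By Bayes' rule, $\E_\Q[f_\lambda(w_k)\,p_k/p_{k+1}\mid\cF_k]\le\E_\P[f_\lambda(w_k)\mid\cF_k]\le1$.
Jensen's inequality then gives
\begin{equation}\label{eq:DV}
\E_\Q[\log f_\lambda(w_k)\mid\cF_k]\le\kappa_k .
\end{equation}
Almost surely, this holds simultaneously for all finitely supported $\lambda$ with rational atoms and weights.
These measures suffice in the definition of $F_q$.

\emph{Step 3: discretization.}
Fix $k$, and take a finite Borel partition $\mathcal A_1,\dots,\mathcal A_d$ of $\R^m$.
Let $\tilde w$ be the $\Q$-conditional expectation of $w_k$ given $\cF_k$ and the cell containing $w_k$.
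Then $\tilde w=\sum_ix_i\mathbf 1\{w_k\in\mathcal A_i\}$ with $\cF_k$-measurable $x_i$.
Let $q_i\coloneqq\Q[w_k\in\mathcal A_i\mid\cF_k]$, and discard the cells with $q_i=0$.
By convexity of $\log f_\lambda$ and \eqref{eq:DV}, we have $F_q(x)\le\kappa_k$.

Let $x'$ be the unique nearest point to $x$ in $\cS_q$.
It is $\cF_k$-measurable, being the projection of a measurable point onto a measurable closed convex set~\cite[Chapter~14]{rockafellar1998}.
Let $\mathcal K$ be the set of $\cF_{k+1}$-measurable vectors $v'$ with $\E_\Q[e^{\nu^\top v'}\mid\cF_k]\le e^{\norm{\nu}^2/2}$ for all $\nu$.
Then $\tilde v\coloneqq\sum_ix_i'\mathbf 1\{w_k\in\mathcal A_i\}$ belongs to $\mathcal K$, and \eqref{eq:growth} gives $\E_\Q\norm{\tilde w-\tilde v}^2\le2\E_\Q\kappa_k$.

Along a refining sequence of partitions that generates the Borel sets, $\tilde w\to w_k$ in $L^2(\Q)$.
The squared $L^2(\Q)$-distance from $w_k$ to $\mathcal K$ is therefore at most $2\E_\Q\kappa_k$.
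The set $\mathcal K$ is convex, and it is closed in $L^2(\Q)$ by the conditional Fatou lemma.
Let $v_k$ be the projection of $w_k$ onto $\mathcal K$.
Summing over $k$ and using \eqref{eq:budget} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: the process.}
Let $\cI_i$ consist of $\lfloor b_iN^2\rfloor$ steps, and put $\eta_k\coloneqq\sqrt{h_i/(b_iN)}$ for $k\in\cI_i$.
Let the $w_k$ be independent uniform signs, and let $u_0$ be a fixed unit vector.
Recursively choose $M_k=\varphi_k^\top$ and $u_{k+1}$ such that
\[
\varphi_k^\top u_k=0,\qquad\varphi_k^\top H_k^{-1}\varphi_k=e^{1/N}-1,\qquad u_{k+1}=u_k+\eta_kH_{k+1}^{-1}\varphi_kw_k .
\]
Then $\varphi_k^\top H_{k+1}^{-1}\varphi_k=g\coloneqq1-e^{-1/N}$ and $\ell_k=\log|H_k^{-1}H_{k+1}|=1/N$.
This gives the claims on $\ell_{\cI_i}$ and $L_T$.
Expanding, with $\varphi_k^\top u_k=0$ and $w_k^2=1$, we find
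\begin{align}
\norm{u_{k+1}}_{H_{k+1}}^2&=\norm{u_k}_{H_k}^2+\eta_k^2g,\label{eq:rec1}\\
u_{k+1}^\top s_{k+1}&=u_k^\top s_k+\eta_kg+\eta_kw_k\,\varphi_k^\top H_{k+1}^{-1}s_k.\label{eq:rec2}
\end{align}

\emph{Step 2: the limits \eqref{eq:sharp1}, with $u=u_T$.}
The Sherman--Morrison formula gives $H_{k+1}^{-1}\varphi_k\varphi_k^\top H_{k+1}^{-1}\LEQ H_k^{-1}-H_{k+1}^{-1}$.
By orthogonality and telescoping, $\E\norm{u_T-u_k}_{H_k}^2\le2\max_j\eta_j^2=O(1/N)$.
With \eqref{eq:rec1}, this shows that, for any deterministic $k=k(N)\le T$,
\begin{equation}\label{eq:profile}
\norm{u_T}_{H_k}^2=1+g\sum_{j<k}\eta_j^2+o_\P(1).
\end{equation}
Since $g\sum_{j\in\cI_i}\eta_j^2\to h_i$, the second and third limits follow.
The same matrix inequality gives
\[
\E\norm{s_{k+1}}_{H_{k+1}^{-1}}^2\le\E\norm{s_k}_{H_k^{-1}}^2+g-\E\big(\varphi_k^\top H_{k+1}^{-1}s_k\big)^2 .
\]
Hence $\sum_k\E(\varphi_k^\top H_{k+1}^{-1}s_k)^2\le gT=O(N)$, and the last terms in \eqref{eq:rec2} sum to a martingale of variance $O(1)$.
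Thus $u_T^\top s_T=g\sum_k\eta_k+O_\P(1)$, which gives the fourth limit.
In particular,
\begin{equation}\label{eq:lower}
\norm{s_T}_{H_T^{-1}}\ge\frac{u_T^\top s_T}{\norm{u_T}_{H_T}}=(\varrho+o_\P(1))\sqrt N .
\end{equation}

\emph{Step 3: the radius.}
Complete $\hat u\coloneqq u_T/\norm{u_T}_{H_T}$ to an $H_T$-orthonormal basis $(\hat u,\hat v)$, and put $k^*\coloneqq T-\lfloor N^{3/2}\rfloor$.
Both eigenvalues of $H_T^{-1}H_{k^*}$ lie in $(0,1]$, so
\[
\norm{\hat u}_{H_{k^*}}^2+\norm{\hat v}_{H_{k^*}}^2=\Tr(H_T^{-1}H_{k^*})\le1+|H_T^{-1}H_{k^*}|=1+o(1).
\]
By \eqref{eq:profile}, the first term tends to one in probability.
Hence $\norm{\hat v}_{H_{k^*}}=o_\P(1)$.

Split $\cI_q$ at $k^*$, and consider the seminorm $\sum_\cI r_{T,\cI}\norm{\cdot}_{V_\cI}$ of the resulting partition.
The last interval has $r_{T,\cI}=O(N^{1/4})$, and the others have $r_{T,\cI}=(\sqrt{b_i}+o(1))\sqrt N$.
The seminorm therefore equals $(\varrho+o_\P(1))\sqrt N$ at $\hat u$ and $o_\P(\sqrt N)$ at $\hat v$.
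By the triangle inequality, $\bar\Lambda_T\le(\varrho+o_\P(1))\sqrt N$.
Both $\gamma_T(0,\delta)$ and $\gamma_T(0,1/N)$ are $O(\sqrt{\log N})$.
Combining these facts with \eqref{eq:lower} and with Theorem~\ref{thm:main} at level $1/N$ proves \eqref{eq:sharp2}.

\emph{Step 4: the constant $\pi$.}
Put $x_i\coloneqq b_i+\dots+b_q$, so that $a_{T,k}\le x_iN$ for $k\in\cI_i$.
The seminorm $(\sum_ka_{T,k}^2\norm{\cdot}_{R_k}^2)^{1/2}$ is at most $L_T\norm{\hat v}_{H_{k^*}}+\sqrt N=o_\P(N)$ at $\hat v$.
Bounding it at $\hat u$ by means of \eqref{eq:sharp1}, we obtain
\[
A_T\le(\chi+o_\P(1))N,\qquad\chi\coloneqq\Big(\frac{\sum_ix_i^2h_i}{1+\sum_ih_i}\Big)^{1/2}.
\]
The second square root in \eqref{eq:agebound} is $O(\sqrt{\log N})$.
By \eqref{eq:lower}, any constant that can replace $\pi$ must therefore be at least $\varrho^2/\chi$.
Choose $b_i=b$ and $h_i=\sigma b/(1+x_i^2)^2$.
Letting $\sigma\to\infty$, then $q\to\infty$, and then $b\to0$, we get
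\[
\frac{\varrho^2}{\chi}\to
\frac{\big(\int_0^\infty(1+x^2)^{-1}\,\mathrm dx\big)^2}{\big(\int_0^\infty(1+x^2)^{-2}\,\mathrm dx\,\int_0^\infty x^2(1+x^2)^{-2}\,\mathrm dx\big)^{1/2}}
=\frac{(\pi/2)^2}{\pi/4}=\pi .\qedhere
\]
\end{proof}

\end{document}
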